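# Learning Factorized Interaction Models of Arbitrary Even Order and Rank in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorized interaction models express a response through main effects and a sum of $K$ $m$-th powers of sparse linear forms. They were proposed as a way to learn interactions of arbitrarily high order from few samples without heredity constraints. However, the general guarantees for learning them from random examples are exponential in $m$ or in $K$. We remove both exponentials for Gaussian features. For every even $m$, a model with $s$ relevant features among $p$ can be learned to relative error $\varepsilon$ from

$$n=\exp\big(\mathrm{polylog}(Ksm/\varepsilon)\big)\log p$$

noisy samples in time $O(np)$, when the parameter norms are polynomially bounded. The factors may overlap, be linearly dependent, or lie arbitrarily close together. The same method learns the maximum of $K$ arbitrary linear functions in quasi-polynomial time. Positivity is essential: for odd $m$, or with signed terms, statistical query algorithms need complexity $\exp(\Omega(\sqrt m))$.

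**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**Keywords:** High-order interactions; sums of powers; max-linear regression; list decoding

## 1. INTRODUCTION

Features often act on a response in groups, as proteins do in a pathway. A group of $s$ features has roughly $s^m$ interactions of order $m$, too many to estimate individually. Purushotham, Min, Kuo and Ostroff [1] therefore proposed the Factorization-based High-order Interaction Model (FHIM). Its interaction tensor is $\sum_{k\le K}a_k^{\otimes m}$, and each sparse vector $a_k$ describes one block. They wanted a method that handles arbitrarily high orders, needs no heredity, works when $p\gg n$, and takes $O(np)$ time. Their theorems concern a local minimizer of the pairwise objective and require $p^5/n\to0$.

This leaves a basic question. The model has only about $Ks$ parameters at every order. Can an algorithm exploit this, or does the exponential cost of high order return in the computation? Moment methods do not avoid that cost. For a standard Gaussian $z$, the ratio $\mathbb Ez^{2m}/(\mathbb Ez^m)^2$ is of order $2^m$, so even the sample mean of the response is unreliable.

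Our contributions are the following.

1. We learn every even-order model with Gaussian features at a cost quasi-polynomial in order, rank, sparsity and accuracy together. The sample size is logarithmic in $p$ and the time is $O(np)$ (Theorem 5.4).
2. We recover each factor that dominates the response on a noticeable fraction of inputs (Corollary 5.5).
3. We learn max-linear functions in quasi-polynomial time with no separation assumption (Corollary 5.6).
4. We show that no statistical query algorithm can do the same at odd order (Theorem 5.7).

## 2. RELATED WORK

Hierarchical methods [2, 3] select pairwise interactions under heredity. Hao, Zhang and Cheng [4] analyze the cubic factorized model with incoherent factors. Andoni et al. [5] learn sparse polynomials at a cost that is polynomial in the number of monomials and exponential in the degree.

Our target is a low-rank polynomial. Chen and Meka [6] learn nondegenerate low-rank polynomials with a fixed exponent in the dimension, but with exponential dependence on the degree. Extending [7], Diakonikolas et al. [8] learn homogeneous Lipschitz functions of $K$ linear forms in time $\mathrm{poly}(p)\,2^{\mathrm{poly}(K/\varepsilon)}$. This covers the $m$-th root of a noiseless sum of even powers. Algorithms for max-affine regression and its noisy variants [14, 15] use a search that is exponential in $K$.

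Implicit moment methods [9] have recently given fully polynomial algorithms for positive sums of ReLUs [10] and for mixtures of linear regressions [11]. They rely on moment estimates of moderate variance, which high powers do not provide. Algebraic algorithms for sums of powers [12, 13] evaluate the polynomial at points of their own choice. To our knowledge, no earlier algorithm for arbitrary factors and random examples is subexponential in both $K$ and $m$.

Several of our ingredients come from earlier work:

- Filtering on large responses appears in [6, 7].
- Improving a guess $c$ through the residual $y-c\cdot x$ is the descent strategy of [18, 19].
- Detecting relevant directions through convexity appears in [20, 21].
- List-decodable mean estimation [16, 17] is used as a black box.
- Our lower bound combines periodic targets [22] with the pairwise independence argument used in [23].

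The main new step is Lemma 5.1, which finds directions correlated with the faces of an arbitrary polyhedral level set.

Section 3 defines the problem and Section 4 outlines the method. Section 5 states the results, Section 6 specifies the subroutines, and Section 7 concludes. Proofs are in the appendix.

## 3. PROBLEM FORMULATION

We observe independent copies of $(x,y)$, where

$$y=F(x)+\xi,\qquad F(x)=\beta\cdot x+f(x),\qquad f(x)=\sum_{k=1}^K(a_k\cdot x)^m. \tag{1}$$

The order $m\ge2$ is even, except in Theorem 5.7. We assume:

**(C1)** $x\sim N(0,I_p)$.

**(C2)** The noise is independent of $x$, and $\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for all $t$.

**(C3)** The vectors $\beta,a_1,\dots,a_K$ are supported in an unknown set of at most $s$ coordinates. They satisfy $\|\beta\|\le\sigma$ and $\|a_k\|\le A$, where $A,\sigma\ge1$.

The learner knows $m$ and the bounds $K,s,A,\sigma$. Time counts operations on real numbers. The goal is an efficiently evaluable predictor $\widehat F$ with

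$$\mathbb P_x\big(|\widehat F(x)-F(x)|>\varepsilon(1+|f(x)|)\big)\le\varepsilon. \tag{2}$$

Small mean squared error is unattainable at high order. For example, $(x_1/m^{1/4})^m$ is below $2^{-m}$ outside an event of probability $2e^{-\sqrt m/8}$. Distinguishing it from zero in Gaussian noise takes $e^{\Omega(\sqrt m)}$ samples, although its second moment tends to infinity.

Throughout, put

$$Z=\max\{Z_0,\;KsmA\sigma/\varepsilon\},\qquad \ell=100\log Z,$$

where $Z_0$ is a large absolute constant. *Quasi-polynomial* means $\exp(\ell^{O(1)})$, and all implied constants are absolute. We write $\gamma$ for standard Gaussian measure and $\gamma_E$ for its conditioning on $E$. Factor $k$ is *active* on the set

$$\mathcal A_k=\{x:(a_k\cdot x)^m\ge Z^{-12}(1+f(x))\}.$$

## 4. OUR APPROACH

When $m$ is polylogarithmic in $Z$, regression on all monomials in the relevant features is affordable. For larger $m$, the root $\widetilde H=\max(1,|y|)^{1/m}$ is within a factor $e^{\ell/m}$ of

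$$H(x)=\max\{1,|a_1\cdot x|,\dots,|a_K\cdot x|\}.$$

This function is convex and piecewise linear, and we locate the factors from its geometry.

Suppose a guess $c$ is at distance about $d$ from $a_k$. Then $(H-c\cdot x)/d$ has a linear piece whose slope has length about one and points from $c$ toward $a_k$. We move the sampling distribution deep inside a level set of this function and examine the rare examples that leave it. They come from a union of $O(K)$ convex sets, so list decoding finds the mean of the heaviest one.

That mean may belong to the wrong face. We then exclude examples that are large in the direction just found, and repeat. Successive directions are nearly orthogonal, so each face can interfere only polylogarithmically many times.

Iterating brings a guess within relative distance $\ell^{O(1)}/m$ of $a_k$. At that distance, a binomial expansion of polylogarithmic degree represents $(a_k\cdot x)^m$ accurately.

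**Algorithm 1: Screen, Locate and Fit**

1. Select at most $s$ features by marginal statistics (Section 6.3).
2. If $m$ is large, build a set of candidate factors (Sections 6.1 and 6.2).
3. Fit low-degree expansions around the candidates by weighted least squares (Section 6.4).

Each step uses fresh samples.

## 5. THEORETICAL PROPERTIES

### 5.1 Locating the Factors

Here $x\sim N(0,I_N)$ with $N\le Z$. The parameter $\eta=\ell^{-O(1)}$ is fixed in Section 6.1.

**LEMMA 5.1.** *Let $\rho(x)=\max_{l\le J}(b_l\cdot x+o_l)$ be nonnegative, with $J\le e^\ell$ and all $o_l\ge0$. Suppose that $\mathbb P(\rho\le\ell)\ge e^{-\ell}$. We observe independent pairs $(x,\tilde\rho)$ with $e^{-\eta}\rho(x)\le\tilde\rho\le e^\eta\rho(x)$.*

*A quasi-polynomial algorithm outputs at most $e^{4\ell}$ unit vectors. For each fixed $l$ with $\|b_l\|\ge1/2$, with probability at least $1/2$ some output $w$ satisfies $|w\cdot b_l|\ge\eta$.*

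No condition is placed on the angles between the pieces or on the lengths of the other slopes.

**LEMMA 5.2.** *Let $\kappa=\ell/m\le\eta/4$. We observe independent pairs $(x,\widetilde H)$ with $e^{-\kappa}H\le\widetilde H\le e^\kappa H$. Fix numbers $\tau_k\ge1/2$, unknown to the learner. A quasi-polynomial algorithm outputs a set $\mathcal C$ such that, with probability at least $0.99$,*

$$\operatorname{dist}(a_k,\mathcal C)\le8\kappa\tau_k/\eta$$

*for every $k$ satisfying*

$$\mathbb P\big(0<a_k\cdot x\le\tau_k,\ H(x)\le e^\kappa a_k\cdot x\big)\ge2e^{-\ell}. \tag{3}$$

### 5.2 Learning When $p\gg n$

For $T\ge1$, let $\psi_T(t)=T(1+t/T)^{1/m}$ for $t\ge0$, and continue it along its tangent for $t<0$. The next lemma replaces heredity. It shows that a feature in an active factor has a marginal effect on the transformed response.

**LEMMA 5.3.** *Under (C1)–(C3), for all $i$ and $k$,*

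$$\mathbb E\big[\psi_T(y)(x_i^2-1)\big]\ \ge\ \frac{a_{ki}^2\,\gamma(\mathcal A_k)^2}{18Z^{13}}-O(\sigma^2/T).$$

**THEOREM 5.4 (Main theorem).** *There is an absolute constant $C$ such that the following holds. For every even $m$ and every model satisfying (C1)–(C3), Algorithm 1 uses at most*

$$n=\exp\big((\log Z)^C\big)\log(2p)$$

*samples and $O(np)$ time. With probability at least $0.9$, its output satisfies (2) and depends only on relevant features.*

Arbitrary factors need not be identifiable, as rotations show when $m=2$. The predictor nevertheless reveals every factor that sometimes dominates.

**COROLLARY 5.5.** *Let $0<\omega\le c_0/K$ for a small absolute constant $c_0$, and let $0<\mu\le1$. Run Algorithm 1 with $\varepsilon=\min\{\omega,(\mu/(16s))^2\}$. Its output yields $O(\mu^{-1}\log(2K))$ vectors with the following property, with probability at least $0.8$. Whenever*

$$\mathbb P\Big(1+|\beta\cdot x|+\sum_{j\ne k}(a_j\cdot x)^m\le\omega(a_k\cdot x)^m\Big)\ge\mu,$$

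*one of the vectors is within $O\big(\omega KA(A+\sigma)\sqrt{\log(8/\mu)}\big)$ of $\pm a_k$ in every coordinate.*

Thresholding that vector gives the block exactly if its nonzero entries exceed twice this bound. The method also covers the limiting problem of infinite order.

**COROLLARY 5.6.** *Let $x\sim N(0,I_N)$ and $y=\max_{k\le K}a_k\cdot x$, for arbitrary vectors with $\|a_k\|\le1$. In time $\exp(\mathrm{polylog}(NK/\varepsilon))$, one can find with probability at least $0.9$ a maximum of linear functions $\hat h$ such that $\mathbb P(|\hat h(x)-y|>\varepsilon)\le\varepsilon$.*

### 5.3 Odd Order and Signed Terms

A statistical query of tolerance $\tau$ specifies a function $\phi(x,y)\in[-1,1]$ and receives its expectation up to an adversarial error $\tau$.

**THEOREM 5.7.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for all large odd $m$. Take $K=s=p=m+1$, $A=m^2$, $\beta=0$ and $\xi\sim N(0,1)$. A statistical query algorithm that achieves (2) with $\varepsilon=\varepsilon_0$ and probability $2/3$ on all such models needs either $e^{c\sqrt m}$ queries or tolerance below $e^{-c\sqrt m}$. The same holds for even $m$ if the powers may carry signs.*

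Here $Z$ is polynomial in $m$, so the lower bound is $\exp(Z^{\Omega(1)})$.

## 6. OPTIMIZATION

We use the list decoder of Kothari, Steinhardt and Steurer [16]. It applies to all sub-Gaussian laws by the certifiability theorem of [17].

**List decoding.** *Let $\nu_0$ be a law on $\mathbb R^N$ with mean $z$ and $\mathbb E_{\nu_0}e^{v\cdot(X-z)}\le e^{\|v\|^2/2}$ for all $v$. Suppose we can sample from a law $\nu\ge\alpha\nu_0$. For every power of two $t\ge2$, an algorithm with sample size and time $\exp(\mathrm{poly}(t,\log(N/\alpha)))$ outputs $O(1/\alpha)$ vectors. With probability at least $2/3$, one is within $t^{O(1)}\alpha^{-O(1/t)}$ of $z$.*

We take $t\asymp\ell$ and $\alpha\ge e^{-\ell}/2$. The cost is then quasi-polynomial, and the error is at most $r=\ell^{C_0}$ for an absolute $C_0\ge1$.

Every task below has a quasi-polynomial budget and is abandoned if it exceeds that budget. Wrong guesses therefore do not affect the running time.

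### 6.1 Direction Search

Set

$$\delta=\frac1{1200\ell},\qquad \lambda=\frac{80r}{\delta^2},\qquad R=20\lambda\ell,\qquad \eta=\frac1{10R^2}.$$

For each integer $0\le j<\lceil2\ell\rceil$, do the following.

*Centering.* Estimate the mean and covariance of $x$ given $\tilde\rho\le\ell e^{(2j+1)\eta}$, obtaining $\hat\zeta$ and $\widehat\Gamma$. Let $V$ be spanned by the eigenvectors of $\widehat\Gamma$ with eigenvalues below $1/2$. Let $\Sigma$ equal $\widehat\Gamma$ on $V$ and the identity on $V^\perp$. Use rejection sampling to obtain labelled examples
$$x=\lambda\hat\zeta+\Sigma^{1/2}g,\qquad g\sim\gamma.$$

*Peeling.* Start with $\mathcal L=\emptyset$ and perform $\lceil2J/\delta^2\rceil+1$ rounds. At the start of each round, set
$$\mathcal B=\{g:|w\cdot g|\le\ell\text{ for all }w\in\mathcal L\}.$$
For each $0\le i<\lceil2R^2\rceil$, consider the law of $g$ given
$$g\in\mathcal B,\qquad \tilde\rho>2\lambda\ell e^{(2i+1)\eta}.$$
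Run the decoder on this law $\lceil\ell^2\rceil$ times with $\alpha=1/(2J)$. Normalize its nonzero outputs and add them to $\mathcal L$.

*Output.* Return an orthonormal basis of $V$ and the normalized vectors $\Sigma^{1/2}w$ for $w\in\mathcal L$.

### 6.2 Randomized Descent

Start at $c=0$ and take $\lceil\ell/\eta^2\rceil$ steps. At each step, choose a random power of two $d\in[1/Z,2Z]$ and apply direction search to

$$\rho(x)=\frac1d\max\Big\{H(x)-c\cdot x,\ \frac{4\kappa}{\eta}H(x)\Big\}, \tag{4}$$

using $\widetilde H$ in place of $H$. Choose a random output $w$ and a random sign, and replace $c$ by $c\pm\eta dw$. The set $\mathcal C$ consists of all iterates from quasi-polynomially many independent runs.

### 6.3 Screening

Let $n_0\ge Z^{30}$ be a quasi-polynomial bound on the samples used by Steps 2 and 3 of Algorithm 1. Set

$$\mu_0=\frac1{Z^2n_0},\qquad \theta=\frac{\mu_0^2}{18Z^{41}},\qquad T=\frac{Z^3}{\theta}.$$

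Estimate each $\mathbb E[\psi_T(y)(x_i^2-1)]$ to within $\theta/4$ by a median of means. Let $I_1$ contain the indices whose estimates exceed $\theta/2$.

Let $\chi$ clip its argument to $[-Z^3,Z^3]$. Estimate each $\mathbb E[\chi(y)x_i]$ to within $Z^{-7}$. Let $I_2$ contain the indices whose estimates exceed $2Z^{-7}$ in absolute value. Keep the features in $I=I_1\cup I_2$.

### 6.4 Weighted Regression

Appendix B fixes a degree $D=\ell^{O(1)}$. If $m\le D$, use all monomials of degree at most $m$ in the retained features. Otherwise use the retained features and the functions

$$\mathbf 1\{|c\cdot x|\ge\tau\}\,(c\cdot x)^{m-j}q(x). \tag{5}$$

Here $c\in\mathcal C$, $\tau$ is a power of two in $[1/8,A\ell]$, and $q$ is a monomial of degree $j\le D$. Over their linear span, minimize

$$\sum_i\Big(\frac{y_i-G(x_i)}{Z^7+|y_i|}\Big)^2. \tag{6}$$

## 7. CONCLUSIONS

For Gaussian features, the positive factorization of [1] removes the exponential cost of high order without any condition on how the blocks overlap. With signed terms, that cost remains for statistical query algorithms.

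Our bound is quasi-polynomial, with large constants, and the predictor is not itself a rank-$K$ model. Polynomial time, proper learning, non-Gaussian features and logistic responses remain open.

## APPENDIX

## A. PROOFS FOR SECTION 5.1

We use three standard facts.

**(F1)** If a law $\nu\le e^L\gamma$ has mean $\zeta$ and covariance eigenvalues $v_i$, then
$$\|\zeta\|^2+\sum_i(v_i-1-\log v_i)\le2L.$$
Indeed, $\mathrm{KL}(\nu\|\gamma)\le L$, and the Gaussian law minimizes this divergence for a given mean and covariance.

**(F2)** If $E$ is convex, then $\gamma_E$ satisfies the sub-Gaussian hypothesis of the decoder. This holds because all its exponential tilts have covariance at most $I$, by the Brascamp–Lieb inequality.

**(F3)** A log-concave density on $\mathbb R$ with standard deviation $v$ is at most $1/v$.

**PROOF OF LEMMA 5.1.**

*Step 1: a point with a margin from every face.* Put $\theta_j=\ell e^{2j\eta}$. For $j\le\lceil2\ell\rceil$, these levels are at most $2\ell$. Since $\gamma(\rho\le\theta_0)\ge e^{-\ell}$, some $j<\lceil2\ell\rceil$ satisfies
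$$\gamma(\rho\le\theta_{j+1})\le2\gamma(\rho\le\theta_j).$$
Fix this $j$ and let $E=\{\rho\le\theta_{j+1}\}$, a convex set. The event used for centering contains $\{\rho\le\theta_j\}$ and is contained in $\{x\in E\}$. The conditional law $\nu$ of $x$ therefore satisfies $\nu\le2\gamma_E$ and $\nu\le e^\ell\gamma$.

Let $\zeta$ and $\Gamma$ be its mean and covariance. By (F1), $\|\zeta\|\le\sqrt{2\ell}$ and $\Gamma\succeq e^{-2\ell-1}I$. Also, at most $54\ell$ eigenvalues of $\Gamma$ are below $3/4$. By Chebyshev's inequality, $e^{O(\ell)}$ samples give, with probability at least $0.99$,
$$0.9\Gamma\preceq\widehat\Gamma\preceq1.1\Gamma,\qquad \|\Gamma^{-1/2}(\hat\zeta-\zeta)\|\le0.01,\qquad \|\hat\zeta\|\le2\sqrt\ell.$$
It follows that $\dim V\le54\ell$, $\Sigma\preceq I$, $\Sigma\preceq2.2\Gamma$ and $\det\Sigma\ge e^{-O(\ell^2)}$.

For $b_l\ne0$, consider the slack $\theta_{j+1}-o_l-b_l\cdot x$, which is nonnegative on $E$. Let $v$ be its standard deviation under $\gamma_E$. By (F3), its density under $\nu$ is at most $2/v$, so its mean under $\nu$ is at least $v/4$. Moreover, $b_l^\top\Gamma b_l\le2v^2$. Writing $b_l'=\Sigma^{1/2}b_l$ and using the estimation bounds, we obtain
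$$b_l\cdot\hat\zeta+o_l\le2\ell-\|b_l'\|/10. \tag{7}$$
This also holds when $b_l=0$, because $E$ is nonempty.

*Step 2: changing the sampling distribution.* At $x=\lambda\hat\zeta+\Sigma^{1/2}g$, the density ratio of $N(\lambda\hat\zeta,\Sigma)$ to $\gamma$ is at most
$$(\det\Sigma)^{-1/2}\exp\big(\lambda\hat\zeta^\top\Sigma^{1/2}g+\lambda^2\|\hat\zeta\|^2/2\big).$$
The linear term exceeds $t\lambda\|\hat\zeta\|$ with probability at most $e^{-t^2/2}$. Rejection sampling capped at this value has total variation error $O(e^{-t^2/2})$ and costs $\exp(t\ell^{O(1)})$ per example. A sufficiently large $t=\ell^{O(1)}$ makes the total error over all required examples less than $0.01$. We may thus treat $g$ as exactly Gaussian.

In these coordinates, piece $l$ is $b_l'\cdot g+o_l'$, where $o_l'=\lambda b_l\cdot\hat\zeta+o_l$. Since $o_l\ge0$ and $\lambda\ge1$, (7) gives $o_l'\le2\lambda\ell-\lambda\|b_l'\|/10$. Hence a piece that exceeds $2\lambda\ell$ has $b_l'\neq0$. With $u_l=b_l'/\|b_l'\|$,
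$$b_l'\cdot g+o_l'>2\lambda\ell\quad\Longrightarrow\quad u_l\cdot g>\lambda/10. \tag{8}$$

Let $b_*$ be the target slope. If its projection onto $V$ has length at least $\|b_*\|/2$, some basis vector of $V$ has absolute inner product at least $1/(4\sqrt{54\ell})\ge\eta$ with $b_*$, and we are done. Otherwise $\|b_*'\|\ge\|b_*\|/2\ge1/4$. Since $o_*'\ge-2\lambda\sqrt\ell\,\|b_*\|$,
$$u_*\cdot g\ge R\quad\Longrightarrow\quad\rho>4\lambda\ell. \tag{9}$$

*Step 3: one round of peeling.* At all times, $|\mathcal L|\le J^2\ell^{O(1)}\le e^{3\ell}$. Suppose that, at the start of a round,
$$|w\cdot u_*|\le1/R\quad\text{for all }w\in\mathcal L. \tag{10}$$
Let $g_\perp$ be the component of $g$ orthogonal to $u_*$. By a union bound, with probability at least $1/2$ we have $|w\cdot g_\perp|\le\ell-2$ for all $w\in\mathcal L$. If also $u_*\cdot g\in[R,R+1]$, an independent event, then $g\in\mathcal B$. By (9),
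$$\gamma(\mathcal B\cap\{\rho>4\lambda\ell\})\ge e^{-R^2}.$$

The levels $t_i=2\lambda\ell e^{2i\eta}$ are at most $4\lambda\ell$ for $i\le\lceil2R^2\rceil$. Some $i<\lceil2R^2\rceil$ therefore satisfies
$$\gamma(\mathcal B\cap\{\rho>t_i\})\le2\gamma(\mathcal B\cap\{\rho>t_{i+1}\}).$$
The event used by the decoder at level $i$ lies between these two events. The smaller one is the union of the $J$ convex sets
$$E_l=\mathcal B\cap\{b_l'\cdot g+o_l'>t_{i+1}\}.$$
Choose the heaviest. The decoder's input law is then at least $\gamma_{E_l}/(2J)$, and $\gamma(E_l)\ge e^{-R^2-\ell}$.

By (8), the definition of $\mathcal B$, and (F1), the mean $z$ of $\gamma_{E_l}$ satisfies
$$u_l\cdot z\ge\lambda/10,\qquad |w\cdot z|\le\ell\quad(w\in\mathcal L),\qquad \|z\|\le2R.$$
By (F2), except with probability $e^{-\Omega(\ell^2)}$, some output $\hat z$ is within $r$ of $z$. In particular, $\lambda/20\le u_l\cdot\hat z\le\|\hat z\|\le3R$. The new vector $w^+=\hat z/\|\hat z\|$ therefore satisfies
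$$u_l\cdot w^+\ge\delta,\qquad |w\cdot w^+|\le40r/\lambda=\delta^2/2 \tag{11}$$
for every $w$ added in an earlier round. Charge this round to piece $l$.

*Step 4: termination.* Suppose $M$ rounds are charged to the same piece, with associated vectors $w_1,\dots,w_M$. By (11),
$$M^2\delta^2\le\Big\|\sum_{i=1}^Mw_i\Big\|^2\le M+M^2\delta^2/2,$$
so $M\le2/\delta^2$. Thus (10) cannot hold in every round, and eventually some $w\in\mathcal L$ has $|w\cdot u_*|>1/R$. For this vector,
$$|(\Sigma^{1/2}w)\cdot b_*|=|w\cdot b_*'|\ge1/(4R)\ge\eta.$$
Normalization can only increase this inner product, since $\Sigma\preceq I$.

The failure probabilities sum to less than $1/2$. The output has at most $e^{4\ell}$ vectors, and all costs are quasi-polynomial. □

**PROOF OF LEMMA 5.2.** Fix $k$ satisfying (3). Write $a=a_k$ and $d_*=8\kappa\tau_k/\eta$, so that $d_*\ge1/Z$. Suppose $d_*<\|a-c\|\le Z$ and the chosen scale satisfies $d/2\le\|a-c\|\le d$. We check the hypotheses of Lemma 5.1 for (4).

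The function $\rho$ is nonnegative. It has $4K+2$ affine pieces with nonnegative intercepts, and one has slope $(a-c)/d$. Since $|\widetilde H-H|\le2\kappa H$ and $4\kappa/\eta\le1$,
$$|\tilde\rho-\rho|\le2\kappa H/d\le\eta\rho/2.$$
On the event in (3), both $H-a\cdot x$ and $(4\kappa/\eta)H$ are at most $d_*$. There we have $\rho\le1+|(a-c)\cdot x|/d$, so
$$\mathbb P(\rho\le\ell)\ge2e^{-\ell}-2e^{-(\ell-1)^2/2}\ge e^{-\ell}.$$

Lemma 5.1 now applies. With probability at least $e^{-5\ell}$, the step chooses a correct scale and a signed output with $w\cdot(a-c)\ge\eta d$. In that case,
$$\|a-c-\eta dw\|^2\le\|a-c\|^2-\eta^2d^2\le(1-\eta^2)\|a-c\|^2.$$
At most $\lceil\ell/\eta^2\rceil$ such steps reduce the distance to $d_*$. One run therefore succeeds with probability at least $\exp(-\ell^{O(1)})$. Quasi-polynomially many runs succeed for all eligible $k$ with probability at least $0.99$. □

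## B. PROOFS FOR SECTION 5.2

**PROOF OF LEMMA 5.3.** Put $z_k=a_k\cdot x$ and $\Phi=(T+f)^{1/m}$. This function is smooth and even. It is convex because it is the $\ell_m$ norm of $(T^{1/m},z_1,\dots,z_K)$. Differentiation gives
$$Q_i:=\sum_ka_{ki}^2(z_k/\Phi)^{m-2}=\frac{\Phi\,\partial_i^2\Phi}{m-1}+(\partial_i\Phi)^2. \tag{12}$$

Let $h_i=\mathbb E\,\partial_i^2\Phi$. The Hessian is positive semidefinite, so $\|\nabla\partial_i\Phi\|^2\le(\partial_i^2\Phi)\,\Delta\Phi$. Gaussian integration by parts gives $\mathbb E\Delta\Phi=\mathbb E[x\cdot\nabla\Phi]\le\mathbb E\Phi$. The function $\partial_i\Phi$ is odd, so it has mean zero. The Gaussian $L^1$ Poincaré inequality and Cauchy–Schwarz yield
$$\mathbb E|\partial_i\Phi|\le\sqrt{\pi/2}\;\mathbb E\|\nabla\partial_i\Phi\|\le\sqrt{(\pi/2)\,h_i\,\mathbb E\Phi}.$$
By (12), it follows that $\mathbb E\sqrt{Q_i}\le3\sqrt{h_i\,\mathbb E\Phi}$.

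On $\mathcal A_k$ we have $(z_k/\Phi)^m\ge Z^{-12}/T$, and hence $Q_i\ge a_{ki}^2Z^{-12}T^{2/m-1}$. Also $\mathbb E\Phi\le T^{1/m}+KA\le2ZT^{1/m}$. Therefore
$$\mathbb E[\psi_T(f)(x_i^2-1)]=T^{1-1/m}h_i\ge\frac{a_{ki}^2\gamma(\mathcal A_k)^2}{18Z^{13}}.$$

Finally, put $u=\beta\cdot x+\xi$. Since $\psi_T'$ is $(1/T)$-Lipschitz,
$$\psi_T(y)=\psi_T(f)+\psi_T'(f)u+O(u^2/T).$$
The middle term is orthogonal to $x_i^2-1$, because $f$ is even, $\beta\cdot x$ is odd, and $\xi$ is independent and centered. The remainder contributes $O(\sigma^2/T)$. □

We next analyze Steps 2 and 3 of Algorithm 1. We allow a small perturbation, which will account for screening.

**LEMMA B.1.** *Consider (1) in dimension $N\le s$, with noise parameter $2\sigma$. Suppose the independent, identically distributed examples have labels $y=F(x)+\xi+\vartheta$, where $|\vartheta|\le Z^{-10}(1+f(x))$. Then Steps 2 and 3 have quasi-polynomial cost, and with probability at least $0.95$,*
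$$\mathbb P_x\big(|\widehat F-F|>Z^{-2}(1+f)\big)=O(Z^{-2}).$$

**PROOF.** The bounds $|\xi|\le Z^2$ and $|\beta\cdot x+\xi|\le Z^2$ fail with probability $e^{-\Omega(Z^2)}$ per example. They therefore hold on all examples used, with probability $1-o(1)$. When they hold, $\max(1,|y|)$ and $H^m$ differ by a factor of at most $Z^3$. We may thus couple $\widetilde H$ with an observation that always meets the accuracy requirement of Lemma 5.2.

*Parameters.* For $t\ge1$, put $v=32\ell t/\eta$ and $D=\lceil6v\rceil$. The number $M$ of regression functions satisfies $\log M\le t\ell^{C_2}$, where $C_2\ge1$ does not depend on $t$. Fix $t=\ell^{C_2+1}$ and use $n_1=MZ^{30}$ regression examples. Then $2Kn_1e^{-t^2/2}=o(1)$.

*Approximation.* If $m\le D$, the span contains $G^*=F$. Suppose $m>D$, which implies $\kappa\le\eta/4$.

If $\gamma(\mathcal A_k)\le2Z^{-24}$, approximate term $k$ by zero and call $\mathcal A_k$ its exceptional set. Otherwise choose $\tau_k$ so that
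$$\gamma(\mathcal A_k\cap\{|a_k\cdot x|\le\tau_k\})=Z^{-24},$$
and call this intersection its exceptional set. On $\mathcal A_k$ we have
$$H^m\le1+f\le Z^{12}(a_k\cdot x)^m.$$
This gives $\tau_k\ge1/2$ and, by symmetry, condition (3). We also have $\tau_k\le A\ell$, because $\mathbb P(|a_k\cdot x|>\tau_k)\ge Z^{-24}$.

Lemma 5.2 supplies $c\in\mathcal C$ such that $b=a_k-c$ has norm at most $8\ell\tau_k/(\eta m)$. With probability $1-o(1)$, simultaneously for all these factors and all regression examples,
$$|b\cdot x|\le t\|b\|\le v\tau_k/(4m).$$
Choose a power of two $\tau\in(\tau_k/4,\tau_k/2]$. Approximate term $k$ by
$$\mathbf 1\{|c\cdot x|\ge\tau\}\sum_{j=0}^D\binom mj(c\cdot x)^{m-j}(b\cdot x)^j,$$
which lies in the span of (5). There are two cases at each regression example.

- If $|c\cdot x|<\tau$, then $|a_k\cdot x|<\tau_k$. The example is either outside $\mathcal A_k$ or in the exceptional set.
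- If $|c\cdot x|\ge\tau$, then $|b\cdot x|/|c\cdot x|\le v/m\le1/6$. The omitted terms total at most $(c\cdot x)^m\sum_{j>D}v^j/j!\le(c\cdot x)^me^{3v-D}$. Since $(a_k\cdot x)^m\ge(c\cdot x)^me^{-2v}$, the relative error is at most $e^{-v}\le Z^{-12}$.

Add these approximations and $\beta\cdot x$ to obtain $G^*$. On the regression examples,
$$|F-G^*|\le Z^{-11}(1+f)+f\,\mathbf 1_{\mathcal E},$$
where $\mathcal E$ is the union of the exceptional sets and has probability at most $2Z^{-23}$.

Let $\|\cdot\|_n$ be the empirical root mean square, and put $U=1/(Z^7+f)$. Markov's inequality gives, with probability $1-o(1)$,
$$\|U(F-G^*)\|_n=O(Z^{-10}). \tag{13}$$

*Estimation.* The actual weights $W=1/(Z^7+|y|)$ satisfy $|U/W-1|\le2Z^{-5}$ on the sample. For $G=\widehat F-G^*$, the normal equations of (6) give
$$\|WG\|_n^2=\langle W^2G,F-G^*+\vartheta\rangle_n+\langle(W^2-U^2)G,\xi\rangle_n+\langle UG,U\xi\rangle_n.$$
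The first term is $O(Z^{-10})\|UG\|_n$, by (13) and the bound on $\vartheta$. The second has the same bound, because $\|U\xi\|_n\le Z^{-5}$.

For the third term, condition on the inputs and project $U\xi$ onto the span of the $U$-weighted regression functions. This span has dimension at most $M$ and does not depend on the noise. The projection has expected squared empirical norm at most $4\sigma^2M/(n_1Z^{14})$. With probability $1-o(1)$, the third term is therefore also $O(Z^{-10})\|UG\|_n$.

It follows that $\|U(\widehat F-F)\|_n=O(Z^{-10})$. Thus only an $O(Z^{-2})$ fraction of the sample satisfies
$$|\widehat F-F|>Z^{-9}(Z^7+f).$$
As the predictor ranges over the span, these sets have VC dimension $O(M)$. Uniform convergence transfers the bound to the population with probability at least $0.99$. Finally, $Z^{-9}(Z^7+f)\le Z^{-2}(1+f)$. □

**PROOF OF THEOREM 5.4.** Both screening statistics have variance $\mathrm{poly}(T,Z)$. For the first, this follows from
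$$|\psi_T(y)|\le T\Big(1+\sum_k|a_k\cdot x|\Big)+|\beta\cdot x+\xi|.$$
With probability at least $0.99$, all estimates attain the required accuracy from $\exp(\ell^{O(1)})\log(2p)$ examples. This takes $O(np)$ time.

An irrelevant feature is independent of $y$, so both of its statistics vanish. Hence $I$ contains only relevant features, and $|I|\le s$.

*Discarded interactions.* By Lemma 5.3, $I_1$ contains every $i$ for which some $k$ has $|a_{ki}|\ge Z^{-14}$ and $\gamma(\mathcal A_k)\ge\mu_0$. Define
$$f_1(x)=\sum_{k:\,\gamma(\mathcal A_k)\ge\mu_0}\big((a_k)_{I_1}\cdot x\big)^m.$$
For a factor in this sum, its discarded part $b$ has norm at most $\sqrt s\,Z^{-14}$. Except with probability $2e^{-Z^2/2}$, we have $m|b\cdot x|\le Z^{-12}$. The mean value theorem then bounds the change in its power by $3Z^{-12}(1+f)$.

Each omitted factor contributes at most $Z^{-12}(1+f)$ outside its active set. Summing over the factors gives
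$$|f-f_1|\le Z^{-10}(1+f_1), \tag{14}$$
except with probability at most $2/(Zn_0)$.

*Discarded main effects.* Put $y_1=f_1+\beta\cdot x+\xi$ and $q=\mathbb P(|y_1|<Z^3)$. For $i\notin I_1$, integration by parts gives $\mathbb E[\chi(y_1)x_i]=\beta_iq$.

Suppose (14) holds and $|\beta\cdot x+\xi|\le Z^2$. If $f_1\ge3Z^3$, both $y$ and $y_1$ are clipped to $Z^3$. Otherwise $|\chi(y)-\chi(y_1)|\le4Z^{-7}$. Applying Cauchy–Schwarz on the remaining event gives
$$|\mathbb E[\chi(y)x_i]-\beta_iq|\le5Z^{-7}.$$
The definition of $I_2$ now implies $q\|\beta_{I^c}\|\le8Z^{-6}$.

If $q\ge Z^{-2}$, then $\|\beta_{I^c}\|\le8Z^{-4}$. If $q<Z^{-2}$, then $f_1\ge Z^3/2$ and $|\beta_{I^c}\cdot x|\le Z^{3/2}$ with probability $1-O(Z^{-2})$. In both cases,
$$|\beta_{I^c}\cdot x|\le2Z^{-3/2}(1+f_1) \tag{15}$$
with probability $1-O(Z^{-2})$.

*The reduced problem.* Write
$$y=f_1(x)+\beta_I\cdot x+(\xi+\beta_{I^c}\cdot x)+(f-f_1).$$
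The first parenthesis is independent of $x_I$ and is sub-Gaussian with parameter $2\sigma$. Take $\vartheta=f-f_1$ when (14) holds, and $\vartheta=0$ otherwise. This changes none of the $n_0$ examples, except with probability $2/Z$.

Lemma B.1 therefore applies. Together with (14) and (15), it gives
$$|\widehat F-F|=O(Z^{-3/2})(1+f)$$
outside a set of probability $O(Z^{-2})$. Since $\varepsilon\ge1/Z$ and $Z\ge Z_0$, this proves (2). The total failure probability is below $0.1$. The cost after screening is quasi-polynomial and independent of $p$. □

**PROOF OF COROLLARY 5.5.** Put $h=1/(m(A+\sigma))$. Draw $x\sim\gamma$ and form the vector with coordinates
$$\frac{\widehat F(x+he_i)_+^{1/m}-\widehat F(x)_+^{1/m}}h.$$
Its irrelevant coordinates are zero.

By Cauchy–Schwarz, each shifted input lies in the error set of (2) with probability at most $2\sqrt\varepsilon$. Thus, with probability at least $\mu/2$, the following all hold:

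- the dominance inequality holds at $x$;
- $|a_k\cdot x|\le A\sqrt{2\log(8/\mu)}$;
- the predictor is accurate at $x$ and at its shifts in all relevant coordinates.

Dominance implies $|a_k\cdot x|\ge1$. A shift changes every linear form in (1) by at most $1/m$. It therefore preserves the sign of $a_k\cdot x$ and changes its $m$-th power by at most a constant factor. Every other power becomes at most $3(1+(a_j\cdot x)^m)$.

At each of these inputs $x'$, we conclude that
$$\widehat F(x')^{1/m}=|a_k\cdot x'|\big(1+O(K\omega/m)\big).$$
Taking differences gives the stated error. Repeating the draw $O(\mu^{-1}\log(2K))$ times covers all eligible factors. □

**PROOF OF COROLLARY 5.6.** Take $Z=\max\{Z_0,NK/\varepsilon\}$. Run the descent with the exactly observed function $\rho=\max\{y-c\cdot x,0\}/d$, allowing scales down to $Z^{-2}$.

Suppose $a_k$ attains the maximum with probability at least $\varepsilon/(3K)\ge2e^{-\ell}$. On that event, $\rho\le|(a_k-c)\cdot x|/d$. The proof of Lemma 5.2 then applies with $d_*=Z^{-2}$, so $\mathcal C$ contains a vector within $Z^{-2}$ of every such factor.

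Draw $\lceil100|\mathcal C|/\varepsilon\rceil^2$ fresh examples. Keep the candidates that satisfy $c\cdot x\le y+\varepsilon$ on all of them. With probability at least $0.95$, the accurate candidates are kept, and every kept candidate violates this inequality with probability at most $\varepsilon/(3|\mathcal C|)$.

Let $\hat h$ be the maximum of the kept linear functions. It exceeds $y+\varepsilon$ with probability at most $\varepsilon/3$. It falls below $y-\varepsilon$ with probability at most $\varepsilon/3+2Ke^{-Z^2/2}$. □

## C. PROOF FOR SECTION 5.3

**PROOF OF THEOREM 5.7.** Write $x=(u,v)\in\mathbb R\times\mathbb R^m$ and draw $w\sim N(0,I_m)$. With probability $1-e^{-\Omega(m)}$, we have $\|w\|\le2\sqrt m$. Define
$$f_w(x)=\sum_{0\le2j<m}\frac{(-1)^j}{(2j)!}\,u^{m-2j}(w\cdot v)^{2j},\qquad g_w(x)=u^m\cos(w\cdot v/u).$$

*Membership in the model.* We can write
$$f_w=\sum_{j=0}^mc_j(u+j\,w\cdot v)^m$$
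by prescribing $\sum_jc_jj^i$ for $0\le i\le m$. Each prescribed value has absolute value at most one. Lagrange interpolation gives
$$|c_j|\le\frac{(m+1)!}{j!(m-j)!}\le3^m$$
for large $m$. For odd $m$, take $a_j=c_j^{1/m}(1,jw)$, which has norm at most $m^2$ when $\|w\|\le2\sqrt m$. For even $m$, keep the sign of $c_j$ outside the power.

*Reduction to a periodic target.* Taylor's theorem gives $|f_w-g_w|\le|w\cdot v|^m/m!$. If $\|w\|\le2\sqrt m$, this is at most $(e/10)^m$ outside an event of probability $e^{-\Omega(m)}$. After adding Gaussian noise, the two example distributions are within $e^{-\Omega(m)}$ in total variation.

*Concentration of queries.* Fix a query $\phi$. Put
$$\bar\phi(x,t)=\mathbb E_\xi\phi(x,t+\xi),\qquad X(w)=\mathbb E_x\bar\phi(x,g_w(x)).$$
For independent inputs $x_1,x_2$,
$$\operatorname{Var}_wX=\mathbb E_{x_1,x_2}\operatorname{Cov}_w\big(\bar\phi(x_1,g_w(x_1)),\,\bar\phi(x_2,g_w(x_2))\big).$$

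Except with probability $e^{-\Omega(\sqrt m)}$, both $|u_i|\le m^{1/4}$ and the Gram matrix of $v_1,v_2$ is at least $(m/2)I$. The two phases $w\cdot v_i/u_i$ are then jointly Gaussian with covariance at least $(\sqrt m/2)I$. Modulo $2\pi$, their Fourier coefficient at $k\in\mathbb Z^2$ is at most $e^{-\sqrt m\|k\|^2/4}$. Their law is therefore within $e^{-\Omega(\sqrt m)}$ of two independent uniform phases. Hence $\operatorname{Var}_wX\le e^{-\Omega(\sqrt m)}$.

Fix the algorithm's randomness and answer each query by $\mathbb E_wX(w)$. For small enough $c$, Chebyshev's inequality and a union bound show that $e^{c\sqrt m}$ such answers are all valid for $f_w$ at tolerance $e^{-c\sqrt m}$, with probability $1-o(1)$ over $w$. The resulting predictor $\widehat F$ does not depend on $w$.

*Failure of prediction.* The event $\{1\le|u|\le2,\ \|v\|^2\ge m/2\}$ has probability more than $1/4$. At such an input, the bounds
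$$|\widehat F-f_w|\le\varepsilon_0(1+|f_w|),\qquad |f_w-g_w|\le\varepsilon_0$$
force $\cos(w\cdot v/u)$ into a fixed interval of length $8\varepsilon_0$. The phase is nearly uniform, so this has probability $O(\sqrt{\varepsilon_0})+o(1)$ over $w$.

By Fubini's theorem and Markov's inequality, (2) holds with probability $O(\sqrt{\varepsilon_0})+o(1)$ over $w$ and the algorithm's randomness. For small $\varepsilon_0$ and large $m$, some admissible $w$ therefore gives success probability below $2/3$. □
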